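# Hypothesis Testing for Penalized Estimating Equations with a Nearly Singular Covariance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting estimating equations by a learned inverse covariance is known to recover the power of the oracle test when the covariance is well conditioned. We remove this restriction, which excludes the cases in which weighting gains most. Suppose that the covariance of a multivariate response varies with $d$ covariates with smoothness $\nu$, and that its smallest eigenvalue is of order $\lambda\ge0$. We prove that oracle power is attainable if and only if $\lambda n^{2\nu/d}\to\infty$. For every $\lambda$, a Wald test has separation rate $\{(\lambda+n^{-2\nu/d})/n\}^{1/2}$, and for $d\ge3$ no test does better. An unknown singular covariance thus gives the rate $n^{-1/2-\nu/d}$, faster than the parametric rate. The same factor $\lambda+n^{-2\nu/d}$ multiplies the minimax squared error of sparse estimation. The upper bounds use a closed-form covariance estimator that is accurate in the positive semidefinite order.

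## 1 Introduction

For a multivariate response, the benefit of modelling the conditional covariance grows with its condition number. If two measurements on a subject are almost perfectly correlated, some linear combination of them is almost free of noise. An analyst who knew this combination could estimate the mean parameters very accurately. Usually it changes with the covariates and must be learned. This paper determines how much of the benefit survives.

Consider independent and identically distributed observations $(Y_i,X_i,Z_i)$, $i\le n$, with $Y_i\in\mathbb R^l$, $l\ge2$, $X_i\in\mathbb R^{l\times p}$ and $Z_i\in[0,1]^d$, such that
$$
E(Y_i\mid X_i,Z_i)=g(X_i\beta_0),\qquad \operatorname{Cov}(Y_i\mid X_i,Z_i)=\Sigma(Z_i).\tag{1.1}
$$
The known link $g$ acts componentwise, $\beta_0$ is sparse, and $p$ may exceed $n$. The vector $Z_i$ collects the covariates that drive the unknown function $\Sigma$, and may consist of entries of $X_i$. For a fixed set $\mathcal M$ of $m$ coordinates and a fixed $k\times m$ matrix $\mathbf C$ of rank $k$, we test
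$$
H_0:\mathbf C\beta_{0,\mathcal M}=t_0\quad\text{versus}\quad H_a:\mathbf C\beta_{0,\mathcal M}\ne t_0 .\tag{1.2}
$$

Generalized estimating equations remain valid under a wrong working covariance (Liang and Zeger, 1986). In fixed dimension, a nonparametric estimate of $\Sigma$ is asymptotically as good as $\Sigma$ itself (Carroll, 1982; Robinson, 1987; Delgado, 1992). Young and Shah (2024) learn weights for grouped data by minimizing a sandwich variance. The closest work, and our starting point, is Zhou and Zhang (2026). They show that a cross-fitted covariance estimator gives the Wald test of (1.2) its *oracle power*, the local power it would have with $\Sigma$ known.

These efficiency results keep the eigenvalues of $\Sigma$ away from zero. A perturbation argument for the inverse cannot go much further, since it needs the smallest eigenvalue to exceed the estimation error $n^{-\nu/(2\nu+d)}$. Singular covariances have been studied when they are known (Rao, 1971), and for finitely many unconditional moment conditions (Peñaranda and Sentana, 2012; Andrews and Guggenberger, 2019). Baby et al. (2023) exploit a vanishing variance in a scalar parametric model. We know of no corresponding theory when the directions of small variance are unknown functions of the covariates.

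Let $\lambda$ be the order of the smallest eigenvalue. Our results say that learning the covariance has the effect of raising $\lambda$ to
$$
\tau=\lambda+n^{-2\nu/d}.\tag{1.3}
$$

1. The matrix $\Sigma(z)+n^{-2\nu/d}I$ can be estimated in the positive semidefinite order up to factors bounded in probability, for every $\nu>0$ and every spectrum (Theorem 1).
2. A Wald test has separation rate $\sqrt{\tau/n}$, and an $s$-sparse $\beta_0$ can be estimated at the rate $\sqrt{\tau s\log p/n}$ (Theorem 2 and Proposition 1). Both rates are minimax when $d\ge3$ (Theorem 3).
3. For every $d$ and $\nu$, oracle power is attainable exactly when $\lambda n^{2\nu/d}\to\infty$ (Theorem 4).
4. For $d=1$ and a bivariate response of rank one, the optimal exponent changes at $\nu=1/2$ and again at $\nu=1$ (Proposition 2).

Several ingredients come from other problems. The exponent $1/2+\nu/d$ is that of randomized numerical integration (Bakhvalov, 1959). Our covariance estimator is a local matrix version of the Capon estimator, or empirical Christoffel function (Capon, 1969; Lasserre and Pauwels, 2019). We analyse it by the small-ball method (Koltchinskii and Mendelson, 2015). Alternating between the mean and the weights is also the strategy of Baby et al. (2023). The main lower bound uses products of elementary matrix factors in the manner of Potapov (1955). Close pairs of design points were used for variance estimation by Robins et al. (2008).

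## 2 Model setup

### 2.1 Covariance class

Write $R_i(\beta)=Y_i-g(X_i\beta)$ and $\varepsilon_i=R_i(\beta_0)$. We assume
$$
\Sigma(z)=A(z)\Gamma A(z)^\top,\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_l),\quad 1=\gamma_1\ge\dots\ge\gamma_l=\lambda\ge0,\tag{2.1}
$$
where $A$ and $A^{-1}$ are Hölder smooth of order $\nu>0$. The spectrum $\Gamma$ is arbitrary and may change with $n$. Let $r\ge1$, assumed fixed, be the number of indices $a\le l-1$ with $\gamma_a=1$. Since $A$ absorbs constants, $r$ counts the eigenvalues of order one.

The choice $\Gamma=I$ gives the well-conditioned Hölder class. The class also contains $S(z)R_0S(z)$, where $S(z)$ is a diagonal matrix of smooth standard deviations bounded away from zero and $R_0$ is any correlation matrix. By a block Cholesky factorization, it contains the factor models $F(z)F(z)^\top+\lambda I$ whose smooth loadings have a well-conditioned leading square block.

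### 2.2 Estimating equations

Let $B_i(\beta)=\operatorname{diag}\{\dot g(X_i\beta)\}X_i$. The estimating function with weight $W$ is $n^{-1}\sum_iB_i(\beta)^\top W(Z_i)R_i(\beta)$. The oracle weight is the normalized precision matrix
$$
\Omega(z)=A(z)^{-\top}\operatorname{diag}(\lambda/\gamma_1,\dots,\lambda/\gamma_l)A(z)^{-1},\qquad 0/0:=1,
$$
which equals $\lambda\Sigma(z)^{-1}$ when $\lambda>0$.

Let $\mathcal S$ be the support of $\beta_0$ outside $\mathcal M$ and let $J=\mathcal M\cup\mathcal S$. We pad $\mathbf C$ with zero columns when needed. Let $V_0$ be the $J\times J$ block of $E\{B_i(\beta_0)^\top\Omega(Z_i)B_i(\beta_0)\}$. For $\lambda>0$, the oracle power at a law $P$ is
$$
\pi^*(P)=\Pr\{\chi^2_k(\Delta_P)>\chi^2_{k,1-\alpha}\},\qquad
\Delta_P=\frac n\lambda(\mathbf C\beta_0-t_0)^\top(\mathbf CV_0^{-1}\mathbf C^\top)^{-1}(\mathbf C\beta_0-t_0).
$$

For given $\Gamma$, let $\mathcal P_n$ be the set of laws satisfying Assumptions (A1)–(A4) of Appendix A. Let $\mathcal P_n^*$ be the subset satisfying the signal condition (A5). A test has asymptotic level $\alpha$ if its largest rejection probability over the null laws in $\mathcal P_n^*$ is at most $\alpha+o(1)$. All stochastic orders are uniform over the relevant class. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, $\bar p=\max(p,n)$ and $\bar\nu=\min(\nu,1)$.

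## 3 Estimation with an estimated covariance function

### 3.1 Covariance function

A kernel average of $R_jR_j^\top$ mixes matrices whose directions of small variance differ slightly, which inflates the smallest eigenvalue. We therefore let the direction in which variance is measured vary across the window.

Put $\kappa=\lceil\nu\rceil-1$. Let $\mathcal Q$ be the space of polynomials $q(y)=\sum_{|\mathbf a|\le\kappa}q_{\mathbf a}y^{\mathbf a}$ from $\mathbb R^d$ to $\mathbb R^l$, with $\|q\|^2=\sum|q_{\mathbf a}|^2$. Given residuals $R_1,\dots,R_N$, a bandwidth $h$ and a ridge $\rho>0$, set
$$
K_j=\Big(1+\frac{|Z_j-z|}{h}\Big)^{-(4\nu+d+2)},\qquad w_j=\frac{K_j}{\sum_{j'}K_{j'}} .
$$
Define $\hat\Sigma(z)$ by
$$
u^\top\hat\Sigma(z)u=\min_{q\in\mathcal Q:\,q(0)=u}\mathcal L(q),\qquad
\mathcal L(q)=\sum_{j=1}^Nw_j\{q(Z_j-z)^\top R_j\}^2+\rho\|q\|^2 .\tag{3.1}
$$
If $\phi_j$ is the vector of monomials of $Z_j-z$, then $\hat\Sigma(z)^{-1}$ is the leading $l\times l$ block of $\{\sum_jw_j(\phi_j\phi_j^\top)\otimes(R_jR_j^\top)+\rho I\}^{-1}$. Always $\hat\Sigma\succeq\rho I$. For $\nu\le1$, (3.1) is the kernel estimator of Yin et al. (2010) plus a ridge.

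**Theorem 1 (Relative accuracy).** *Assume (A1) and (A2). Let $R_j=\varepsilon_j+e(X_j,Z_j)$ for a fixed function $e$ with $|e|^2\le\rho$. Let $h\le1$, $Nh^d\gtrsim1$ and $\rho\ge h^{2\nu}$. The following hold uniformly in $z\in[0,1]^d$ and in $\Gamma$.*

*(i) There are random variables $\Xi(z)\ge1$, with bounded moments of every order, and $\Xi'(z)=O_P(1)$ such that*
$$
\Xi(z)^{-1}\{\Sigma(z)+\rho I\}\preceq\hat\Sigma(z)\preceq\Xi'(z)\{\Sigma(z)+\rho I\}.
$$

*(ii) If $Nh^d\to\infty$, $\rho/\lambda\to0$ and $h^2\lambda/\rho\to0$, then every moment of $\sqrt\lambda\,\|\Sigma(z)^{1/2}\{\hat\Sigma(z)^{-1}-\Sigma(z)^{-1}\}\|$ tends to zero.*

**Remark 1.** Part (i) allows a bounded expected number of observations per window, and hence $\rho\asymp N^{-2\nu/d}$. Such a window can be empty or uninformative with positive probability. The polynomial tail of the kernel then brings in more distant observations, which is why no logarithmic factor appears.

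### 3.2 Plug-in estimator and algorithm

Theorem 1 needs residuals accurate to $\sqrt\rho$, which can be far below $n^{-1/2}$. We reach this accuracy in a bounded number of rounds. Choose $c_n\to\infty$ with $c_n\le\log n$, and choose
$$
1\le\omega\le\bar\omega:=\min\{\log n,\ (\tau n^{2\nu/d})^{d/(d+4\nu)}\}.
$$
With $b$ from (A4), put
$$
T=\Big\lceil\frac{2\nu}{bd}\Big\rceil,\quad N=\Big\lfloor\frac{n}{4(T+1)\omega}\Big\rfloor,\quad h=\Big(\frac{\omega^2}{n}\Big)^{1/d},\quad
\rho_t=\max(\tau,n^{-bt}),\quad \mu_t=c_n\sqrt{\frac{\rho_t\log\bar p}{N}} .
$$
These choices give
$$
Nh^d\asymp\omega,\qquad h^{2\nu}\le\tau/\omega,\qquad \lambda+\tau/\omega\asymp\tau,\qquad \rho_T=\tau .\tag{3.2}
$$

**Algorithm 1.** Each block below consists of $N$ observations not used before.

1. On a first block, let $\check\beta^0$ minimize $N^{-1}\sum_i\sum_{a\le l}\{G((X_i\beta)_a)-Y_{ia}(X_i\beta)_a\}+\mu_0\|\beta\|_1$, where $\dot G=g$.
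2. For $t=1,\dots,T$, compute $\hat\Sigma$ on a new block from the residuals $R_j(\check\beta^{t-1})$ with ridge $\rho_t$, and set $W=\rho_t\hat\Sigma^{-1}$. On another new block, let $\check\beta^t$ minimize
$$
\frac1{2N}\sum_i\big|W(Z_i)^{1/2}\{R_i(\check\beta^{t-1})-B_i(\check\beta^{t-1})(\beta-\check\beta^{t-1})\}\big|^2+\mu_t\|\beta\|_1 .
$$
3. Let $\hat J=\mathcal M\cup\{j:|\check\beta^T_j|>(\log n)^2\sqrt{\tau s\log\bar p/n}\}$. Let $\check\beta$ equal $\check\beta^T$ on $\hat J$ and zero elsewhere.
4. On a new block, compute the final $\hat\Sigma$ from the residuals $R_j(\check\beta)$ with ridge $\rho=\tau/\omega$.

**Proposition 1.** *Over $\mathcal P_n$, $|\check\beta^T-\beta_0|=O_P(\mu_T\sqrt s)$ and $\|\check\beta^T-\beta_0\|_1=O_P(\mu_Ts)$.*

With $\omega=1$, the Euclidean error is $O_P(c_n\sqrt{\tau s\log\bar p/n})$, where $c_n$ may diverge arbitrarily slowly.

## 4 Asymptotic normality and Wald test

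### 4.1 Test statistic

Run Algorithm 1 with $\omega=\bar\omega$. Let $\mathbb P$ denote the average over the $n'\ge n/2$ unused observations. Let $B_i$ consist of the columns of $B_i(\check\beta)$ in $\hat J$, and put $W_i=\tau\hat\Sigma(Z_i)^{-1}$ and $\check R_i=R_i(\check\beta)$. Define
$$
\hat V=\mathbb P(B^\top WB),\qquad \hat\beta_{\hat J}=\check\beta_{\hat J}+\hat V^{-1}\mathbb P(B^\top W\check R),\qquad H_i=W_iB_i\hat V^{-1}\mathbf C^\top,
$$
$$
\hat\Psi=\mathbb P\{H^\top(\check R\check R^\top+\rho I)H\},\qquad
\mathcal W_n=n'(\mathbf C\hat\beta_{\mathcal M}-t_0)^\top\hat\Psi^{-1}(\mathbf C\hat\beta_{\mathcal M}-t_0).
$$
The test rejects when $\mathcal W_n>\chi^2_{k,1-\alpha}$. It does not reject if $\hat V$ or $\hat\Psi$ is singular.

**Theorem 2.** *The following hold over $\mathcal P_n^*$.*

*(i) For every sequence of spectra, $\mathbf C(\hat\beta_{\mathcal M}-\beta_{0,\mathcal M})=O_P(\sqrt{\tau/n})$. The test has asymptotic level $\alpha$, and its power tends to one whenever $|\mathbf C\beta_{0,\mathcal M}-t_0|/\sqrt{\tau/n}\to\infty$.*

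*(ii) If $\lambda n^{2\nu/d}\to\infty$, then $\sup_{P}|P(\mathcal W_n>\chi^2_{k,1-\alpha})-\pi^*(P)|\to0$.*

### 4.2 Optimality

In this subsection $g$ is the identity and the constant $L$ of Appendix A is sufficiently large. The lower bounds apply to all procedures, including those that know $\Gamma$ and $\nu$.

**Theorem 3 (Minimax lower bounds).**

*(i) Fix $\theta\in(0,1]$ with $2\theta\bar\nu<rd$, and let*
$$
0<\delta_n=o\big(\sqrt{\lambda/n}+n^{-\nu/d-1/(2\theta)}\big).
$$
*Every test of asymptotic level $\alpha$ has power at most $\alpha+o(1)$ at some laws in $\mathcal P_n^*$ with $|\mathbf C\beta_{0,\mathcal M}-t_0|=\delta_n$.*

*(ii) If $rd>2\bar\nu$, $p\ge n$ and $s\ge2m$, then there is $c>0$ such that, for large $n$,*
$$
\inf_{\tilde\beta}\sup_{P\in\mathcal P_n}P\big(|\tilde\beta-\beta_0|^2\ge c\,\tau s\log p/n\big)\ge1/2 .
$$

If $rd>2\bar\nu$, we may take $\theta=1$, so $\sqrt{\tau/n}$ is the minimax separation rate. This covers every $\nu$ and every spectrum when $d\ge3$. If $rd=2\bar\nu$, the rate is optimal up to a factor $n^{\epsilon}$ for every $\epsilon>0$.

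**Theorem 4 (Threshold for oracle power).** *Let $\lambda=\lambda_n>0$. There are tests $\phi_n$ of asymptotic level $\alpha$ with*
$$
\liminf_{n}\ \inf_{P\in\mathcal P_n^*:\,H_a}\{E_P\phi_n-\pi^*(P)\}\ge0
$$
*if and only if $\lambda n^{2\nu/d}\to\infty$.*

The one case in which Theorems 2 and 3 give different exponents is $r=d=1$ with $\nu>1/2$. There a faster rate is possible.

**Proposition 2.** *Let $l=2$, $d=p=1$ and $\Gamma=\operatorname{diag}(1,0)$. There is a test of $\beta_0=0$ of asymptotic level $\alpha$ whose power tends to one whenever $|\beta_0|\,n^{\nu+\bar\nu}/(\log n)^{2\nu}\to\infty$.*

By Theorems 2 and 3(i), the optimal exponent in this model is therefore $\nu+1/2$ for $\nu\le1/2$, $2\nu$ for $1/2\le\nu\le1$, and $\nu+1$ for $\nu\ge1$.

**Remark 2.** The tuning uses $\nu$ and $\lambda$, and we do not prove adaptation to them. The covariates $Z$ are taken as given, although the results are unchanged if they are selected correctly with probability tending to one. Assumption (A3) requires every coefficient to be visible in the directions of small variance. It fails, for example, for a subject-level covariate under a dominant random intercept, where even the oracle has only the rate $n^{-1/2}$.

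## Appendix

## A Assumptions

The numbers $l,d,\nu,m,L$ and $b>0$ are fixed. Constants $c,C>0$ depend only on these and on $\mathbf C$, unless stated otherwise. The $C^\nu$ norm bounds all derivatives up to order $\kappa$ and the Hölder seminorm of order $\nu-\kappa$ of those of order $\kappa$.

**(A1)** The density of $Z$ lies in $[1/L,L]$. The functions $A$ and $A^{-1}$ have $C^\nu$ norm at most $L$.

**(A2)** $\varepsilon=A(Z)\Gamma^{1/2}\eta$. Given $(X,Z)$, the vector $\eta$ has mean zero and covariance $I$, and $E(e^{v^\top\eta}\mid X,Z)\le e^{L|v|^2}$ for all $v$. Its law may be discrete and may depend on $(X,Z)$.

**(A3)** $1/L\le\dot g\le L$ and $|\ddot g|\le L$. The entries of $X$ are bounded by $L$, and $E|Xv|^4\le L|v|^4$ for all $v$. Moreover $E\{B(\beta_0)^\top\Omega(Z)B(\beta_0)\}\succeq I/L$.

**(A4)** $|J|\le s$ and $s\log\bar p\le n^{1/2-b}$.

**(A5)** $|\beta_{0j}|\ge(\log n)^3\sqrt{\tau s\log\bar p/n}$ for $j\in\mathcal S$.

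## B Useful facts

**Fact 1.** Under (A2), $P(|v^\top\eta+x|\ge|v|/2\mid X,Z)\ge c$ for all $v\in\mathbb R^l$ and $x\in\mathbb R$, by the Paley–Zygmund inequality. For a class of sets of fixed VC dimension and a fixed $\epsilon>0$, the empirical measure of $N$ points is uniformly within $\epsilon$ of the truth, except with probability $Ce^{-cN}$ (Vapnik and Chervonenkis, 1971).

**Fact 2** (Negahban et al., 2012). Let $f$ be convex and differentiable, let $\beta_0$ be $s$-sparse, and let $\|\nabla f(\beta_0)\|_\infty\le\mu/2$. Suppose that $f(\beta_0+v)-f(\beta_0)-\nabla f(\beta_0)^\top v\ge c_*|v|^2$ whenever $\|v\|_1\le4\sqrt s|v|$. Then any minimizer $\beta_0+\hat v$ of $f+\mu\|\cdot\|_1$ satisfies $|\hat v|\le2\mu\sqrt s/c_*$ and $\|\hat v\|_1\le4\sqrt s|\hat v|$.

**Fact 3** (Meyer, 1992). Let $\nu'>0$ be a noninteger and let $\mathbb H$ be the Sobolev space $H^{\nu'+d/2}(\mathbb R^d)$. Rescaling a smooth, compactly supported wavelet basis gives a countable family $(\varphi_\iota)$ with two properties.

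- If $\sup_\iota|\xi_\iota|\le1$, then $\sum\xi_\iota\varphi_\iota$ has $C^{\nu'}$ norm at most $C$.
- Every $\psi\in\mathbb H$ equals $\sum a_\iota\varphi_\iota$ pointwise, with $\sum a_\iota^2\le C\|\psi\|_{\mathbb H}^2$.

Also $\|\psi\psi'\|_{\mathbb H}\le C\|\psi\|_{\mathbb H}\|\psi'\|_{\mathbb H}$. We apply these statements coordinatewise to vector and matrix functions.

**Lemma 1.** *If $U$ is uniform on the unit sphere of $\mathbb R^r$ and $F$ is invertible, then $E|FU|^{-2}\le|\det F|^{-2/r}$.*

*Proof.* The case $r=1$ is trivial. Computing the volume of $\{x:|Fx|\le1\}$ in polar coordinates gives $E|FU|^{-r}=|\det F|^{-1}$. For $r\ge2$, apply Jensen's inequality. ∎

**Lemma 2.** *Let $p_0(x)=\cos^2(\pi x/2)1\{|x|\le1\}$ and let $p_1$ be the Cauchy density. For $v\ge0$ put $\epsilon=\min(v,1/2)$ and $\tilde p_v=(1-\epsilon)p_0+\epsilon p_1$. If $Ew^2\le v$ and $Ew^4\le3v^2$, then $E\,\mathrm{KL}\{p_0(\cdot-w),\tilde p_v\}\le Cv$.*

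*Proof.* Assume $v>0$. The divergence is at most the chi-squared divergence, hence at most
$$
2\int\frac{\{p_0(\cdot-w)-p_0\}^2}{\tilde p_v}+2\int\frac{(p_0-\tilde p_v)^2}{\tilde p_v}.
$$
The second integral is at most $C\epsilon$. Since $\sqrt{p_0}$ is Lipschitz, $\{p_0(\cdot-w)-p_0\}^2\le Cw^2(p_0+w^2)$. For $|w|\le1$ the first integrand vanishes off $[-2,2]$, so the first integral is at most $C(w^2+w^4/\epsilon)$. For $|w|>1$ it is at most $Cw^2/\epsilon$. The total is at most $C\{\epsilon+w^2+\min(w^2,w^4)/\epsilon\}$, whose expectation is at most $Cv$. ∎

## C Proofs

### C.1 Proof of Theorem 1

Fix $z$. Put $y_j=Z_j-z$, $u_j=y_j/h$, $a=4\nu+d+2$ and $\Lambda=A\Gamma^{1/2}$. Let $\tilde\Lambda(y)$ be the Taylor polynomial of degree $\kappa$ of $\Lambda(z+y)$, and define
$$
\sigma(q)=\sup_{\|y\|_\infty\le h}|\tilde\Lambda(y)^\top q(y)|.
$$
For $z+y\in[0,1]^d$ we have
$$
|q(y)|\le C\|q\|,\qquad |\{\Lambda(z+y)-\tilde\Lambda(y)\}^\top q(y)|\le C|y|^\nu\|q\|.\tag{C.1}
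$$

**Step 1: the lower bound.** We find $\Xi$ with bounded moments such that
$$
\sigma(q)^2+\rho\|q\|^2\le\Xi\,\mathcal L(q)\quad\text{for all }q\in\mathcal Q.\tag{C.2}
$$
This gives the left inequality in (i), since $q(0)^\top\Sigma(z)q(0)\le\sigma(q)^2$.

Let $h_i=2^ih$ for $i\ge0$. When $h_i\le1$, let $D_i=\{z'\in[0,1]^d:\|z'-z\|_\infty\le h_i\}$. This window contains a cube of side $h_i/2$ with a vertex at $z$. The polynomial $\tilde\Lambda^\top q$ has degree at most $2\kappa$. By scaling and equivalence of norms, its largest norm on that cube is at least $c\sigma(q)$, and its gradient there is at most $C/h_i$ times that largest norm. It therefore has norm at least $c\sigma(q)$ on a subset of volume $ch_i^d$.

Call $q$ *large* if $\sigma(q)\ge C_1h_i^\nu\|q\|$, where $C_1$ is a sufficiently large constant. For large $q$, (C.1) and Fact 1 give
$$
P\{|q(y_j)^\top R_j|\ge c\sigma(q)\mid Z_j\in D_i\}\ge c .
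$$
These events are unions of two half-spaces in $\phi_j\otimes R_j$, so they form a class of bounded VC dimension. Apply a binomial tail bound to the number of points in $D_i$, and then Fact 1 conditionally on that number. We obtain an event $G_i$ with $P(G_i^c)\le C\exp(-cNh_i^d)$ on which two statements hold. The window $D_i$ contains at least $cNh^d$ points. For every large $q$, at least $cNh^d$ of them satisfy $|q(y_j)^\top R_j|\ge c\sigma(q)$.

On $D_i$ we have $K_j\ge c2^{-ia}$. Hence on $G_i$ every large $q$ satisfies
$$
\sigma(q)^2\le C2^{ia}\,\frac{\sum_jK_j}{Nh^d}\,\mathcal L(q).
$$
Every other $q$ satisfies $\sigma(q)^2\le C2^{2i\nu}\rho\|q\|^2$. If $h_i>1$, this last inequality holds for all $q$.

Let $i_*$ be the first $i$ such that $h_i>1$ or $G_i$ occurs. Then (C.2) holds with $\Xi=C2^{i_*a}\{1+\sum_jK_j/(Nh^d)\}$. We have $P(i_*>i)\le C\exp(-c2^{id})$. Also $\sum_jK_j$ is a sum of independent variables in $[0,1]$ with mean at most $CNh^d$. Thus all moments of $\Xi$ are bounded.

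**Step 2: the upper bound.** The definition of $i_*$ also gives $\sum_jK_j\ge c2^{-i_*a}Nh^d$. Since $(1+|u|)^{4\nu+1-a}$ is integrable on $\mathbb R^d$, Markov's inequality yields
$$
M:=\sum_jw_j(1+|u_j|)^{4\nu+1}(1+|\eta_j|^2)=O_P(1),\qquad \max_jw_j=O_P\{(Nh^d)^{-1}\}.\tag{C.3}
$$
Given $u\in\mathbb R^l$, let $q$ be the Taylor polynomial of $y\mapsto A(z+y)^{-\top}A(z)^\top u$. Then $q(0)=u$, $\|q\|\le C|u|$, and
$$
|q(y_j)^\top R_j-u^\top\Lambda(z)\eta_j|\le C|u|\,(|y_j|^\nu|\eta_j|+\sqrt\rho).
$$
Hence $\mathcal L(q)\le CM\,u^\top\{\Sigma(z)+\rho I\}u$. This proves (i) with $\Xi'=CM$.

**Step 3: proof of (ii).** Fix a unit vector $x$, and write $\mathcal L(\cdot,\cdot)$ for the bilinear form of $\mathcal L$. Let $\hat q$ solve $\mathcal L(\hat q,q)=x^\top q(0)$ for all $q$, so that $\hat q(0)=\hat\Sigma(z)^{-1}x$. Let $q^*$ be the Taylor polynomial of $\Sigma(z+y)^{-1}x=\Omega(z+y)x/\lambda$. The $C^\nu$ norm of $\Omega$ is bounded, so $\|q^*\|\le C/\lambda$.

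Put $\zeta_j=\sqrt\lambda\,x^\top\Sigma(Z_j)^{-1}\varepsilon_j$, which satisfies $|\zeta_j|\le C|\eta_j|$. Then
$$
|q^*(y_j)^\top R_j-\lambda^{-1/2}\zeta_j|\le C(|y_j|^\nu|\eta_j|+\sqrt\rho)/\lambda .
$$
By the Cauchy–Schwarz inequality and (C.3), uniformly in $q$,
$$
\mathcal L(q^*,q)=\sum_jw_jx^\top q(y_j)+\lambda^{-1/2}\mathcal E(q)+O_P(\sqrt\rho/\lambda)\,\mathcal L(q)^{1/2},\tag{C.4}
$$
where $\mathcal E(q)=\sum_jw_j\{\zeta_jq(y_j)^\top R_j-\sqrt\lambda\,x^\top q(y_j)\}$.

Given the covariates, $\mathcal E(q)$ has mean zero and variance at most $C\max_jw_j\cdot\mathcal N(q)$, where
$$
\mathcal N(q)=\sum_jw_j|\Lambda(Z_j)^\top q(y_j)|^2+\rho\|q\|^2 .
$$
Expanding in an $\mathcal N$-orthonormal basis of $\mathcal Q$, which has fixed dimension, gives $\sup_q\mathcal E(q)^2/\mathcal N(q)=o_P(1)$. Polynomial growth and (C.1) give
$$
|\Lambda(Z_j)^\top q(y_j)|^2\le C(1+|u_j|)^{4\nu}\{\sigma(q)^2+\rho\|q\|^2\}.
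$$
Therefore $\mathcal N\le CM\Xi\mathcal L$ by (C.2). Finally,
$$
\Big|\sum_jw_jq(y_j)-q(0)\Big|\le CMh\|q\|\le CMh\rho^{-1/2}\mathcal L(q)^{1/2}.
$$

Under the conditions of (ii), (C.4) now gives $|\mathcal L(q^*-\hat q,q)|\le o_P(\lambda^{-1/2})\mathcal L(q)^{1/2}$ uniformly in $q$. Take $q=q^*-\hat q$. Then $\mathcal L(q)=o_P(1/\lambda)$, and (C.2) gives $\sqrt\lambda\,|\Sigma(z)^{1/2}q(0)|=o_P(1)$. This is convergence in probability. By (i), the quantity in (ii) is at most $C\Xi$, so all its moments converge. ∎

### C.2 Proof of Proposition 1

Let $E'$ denote expectation over a new observation, with the earlier blocks held fixed.

**Lemma 3.** *In the setting of Theorem 1, assume also (A3). Let $\tau'\asymp\lambda+\rho$, $W=\tau'\hat\Sigma^{-1}$, and $B=B(\beta')$ with $\|\beta'-\beta_0\|_1=o(1)$. Then*
$$
\|W(z)\|+\tau'^{-1/2}\|\Sigma(z)^{1/2}W(z)\|\le C\Xi(z),\qquad \|\{E'(B^\top WB)\}^{-1}\|=O_P(1).
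$$

*Proof.* Theorem 1(i) gives $\|\hat\Sigma^{-1}\|\le C\Xi/(\lambda+\rho)$ and $\hat\Sigma^{-1}\Sigma\hat\Sigma^{-1}\preceq\Xi\hat\Sigma^{-1}$, which prove the first claim.

We have $\Sigma+\rho I\preceq CA(\Gamma+\rho I)A^\top$ and $(\lambda+\rho)/(\gamma_a+\rho)\ge\lambda/\gamma_a$. Hence $W\succeq c\,\Omega/\Xi'$. For a unit vector $v$ and $K>0$, (A3) and the Cauchy–Schwarz inequality give
$$
E'(v^\top B^\top WBv)\ge\frac cK\Big[\frac1L-o(1)-C\{E'1(\Xi'(Z)>K)\}^{1/2}\Big].
$$
By Fubini's theorem and Markov's inequality, the bracket exceeds $1/(2L)$ with probability as close to one as desired when $K$ is large. ∎

We prove by induction on $t$ that
$$
|\check\beta^t-\beta_0|=O_P(\mu_t\sqrt s),\qquad \|\check\beta^t-\beta_0\|_1=O_P(\mu_ts).\tag{C.5}
$$
In each round the Gram matrix is an average of matrices with bounded entries, because $W\preceq I$. By Hoeffding's inequality it is entrywise within $O_P(\sqrt{\log\bar p/N})$ of its conditional mean. On the cone of Fact 2, this changes the quadratic form by $O_P(s\sqrt{\log\bar p/N})|v|^2=o_P(1)|v|^2$.

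For $t=0$, (A3) implies $E(X^\top X)\succeq cI$ and $\ddot G\ge1/L$. The gradient at $\beta_0$ is $O_P(\sqrt{\log\bar p/N})$ in the maximum norm. Fact 2 gives (C.5).

Let $t\ge1$ and $e=g(X\beta_0)-g(X\check\beta^{t-1})$. By the induction hypothesis and (A4),
$$
\sup|e|^2\le C\|\check\beta^{t-1}-\beta_0\|_1^2=O_P\{\rho_{t-1}n^{-2b}(\log n)^3\}=o_P(\rho_t),\tag{C.6}
$$
because $\rho_t\ge n^{-b}\rho_{t-1}$. So Theorem 1 and Lemma 3 apply with probability tending to one, conditionally on the earlier blocks and with $\tau'=\rho_t$. The curvature condition of Fact 2 holds with $1/c_*=O_P(1)$.

The gradient at $\beta_0$ is $-N^{-1}\sum_iB_i(\check\beta^{t-1})^\top W(Z_i)(\varepsilon_i+r_i)$, where $|r_i|\le C|X_i(\check\beta^{t-1}-\beta_0)|^2$. Given the covariates, each coordinate of the part involving $\varepsilon_i$ is sub-Gaussian with variance proxy $C\rho_tN^{-2}\sum_i\Xi(Z_i)^2=O_P(\rho_t/N)$. Its maximum norm is therefore $O_P(\sqrt{\rho_t\log\bar p/N})=o_P(\mu_t)$. The part involving $r_i$ is
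$$
O_P(s\mu_{t-1}^2)=O_P\{\rho_{t-1}n^{-1/2-b}(\log n)^3\}=o_P(\mu_t).
$$
Fact 2 gives (C.5). ∎

### C.3 Proof of Theorem 2

**Step 1: selection.** Proposition 1 gives $|\check\beta^T-\beta_0|=O_P\{(\log n)^{3/2}\sqrt{\tau s\log\bar p/n}\}$. By (A5), $\hat J=J$ with probability tending to one, and we work on this event. Setting the other coordinates to zero does not increase the error. As in (C.6), $e_i=\check R_i-\varepsilon_i$ satisfies $\sup|e|^2=o_P(\tau/\omega)$. By (3.2), Theorem 1 and Lemma 3 apply to the final $\hat\Sigma$ with $\tau'=\tau$.

**Step 2: bounds for the weights.** Let $F(z)$ be a matrix function of the training blocks with $\|F\|\le C\Xi^2$. Entrywise variances and (A3) give
$$
\|(\mathbb P-E')(B^\top FB)\|=O_P(s/\sqrt n)=o_P(1),\qquad \|E'(B^\top FB)\|\le C(E'\|F\|^2)^{1/2}.\tag{C.7}
$$
Taking $F=W$ shows that $\|\hat V^{-1}\|=O_P(1)$. Put $\ell_i=\|H_i\|^2+\|\Sigma(Z_i)^{1/2}H_i\|^2/\tau$. Taking $F=\Xi^2I$, and using $\max_i\Xi(Z_i)^2=O_P(n^{1/4})$, gives
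$$
\mathbb P\ell=O_P(1),\qquad \max_i\ell_i=O_P(sn^{1/4})=o_P(n).\tag{C.8}
$$
Also $\mathbb P(H^\top B)=\mathbf C$ and $\|\mathbb P(B^\top B)\|\le C+o_P(1)$. Hence $\mathbb P(H^\top H)\succeq cI$ with probability tending to one.

**Step 3: proof of (i).** With $r_i$ the Taylor remainder of $g$ at $\check\beta$,
$$
\mathbf C(\hat\beta_J-\beta_{0,J})=\mathbb P(H^\top\varepsilon)+\mathbb P(H^\top r).
$$
By the Cauchy–Schwarz inequality, (A3) and (A4), the second term is $O_P(|\check\beta-\beta_0|^2)=o_P(\sqrt{\tau/n})$.

Let $\Psi_1=\mathbb P(H^\top\Sigma H)$ and $\Psi_2=\rho\,\mathbb P(H^\top H)$. Condition on the training blocks and all covariates. Then $\sqrt{n'/\tau}\,\mathbb P(H^\top\varepsilon)$ is a sum of independent centred vectors, with total covariance $\Psi_1/\tau=O_P(1)$. The sum of their fourth moments is at most $Cn^{-2}\sum_i\ell_i^2=o_P(1)$, by (C.8). By Lyapunov's theorem, its conditional law is within $o_P(1)$ of $N(0,\Psi_1/\tau)$ in the bounded Lipschitz metric.

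The same fourth-moment bound and Step 1 give $\hat\Psi=\Psi_1+\Psi_2+o_P(\tau)$. Moreover, with probability tending to one,
$$
\Psi_1+\Psi_2\succeq c(\lambda+\rho)\,\mathbb P(H^\top H)\succeq c\tau I .
$$
Since $\Psi_2\succeq0$, the statistic $\mathcal W_n$ is asymptotically stochastically dominated by $\chi^2_k$ under $H_0$. Since $\hat\Psi=O_P(\tau)$, it diverges under the stated alternatives.

**Step 4: proof of (ii).** Now $\omega\to\infty$, $\tau/\lambda\to1$ and $n'/n\to1$, and the conditions of Theorem 1(ii) hold. That theorem gives
$$
E'\|W-\Omega\|^2+E'\|W\Sigma W/\lambda-\Omega\|^2=o_P(1).
$$
By (C.7), both $\hat V$ and $\mathbb P(B^\top W\Sigma WB)/\lambda$ equal $V_0+o_P(1)$ in operator norm. Thus $\Psi_1/\lambda=\mathbf CV_0^{-1}\mathbf C^\top+o_P(1)$ and $\Psi_2=o_P(\lambda)$.

Along any sequence of laws with $\Delta_P\to\Delta<\infty$, Step 3 gives $\mathcal W_n\to\chi^2_k(\Delta)$ in distribution. If $\Delta_P\to\infty$, both powers tend to one. Uniformity follows by passing to subsequences. ∎

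### C.4 Proof of Theorem 3

By translation we may take $t_0=0$.

**Step 1: a submodel.** Let $Z_i$ be uniform, and let $x_i\in\{-1,1\}^p$ have independent uniform signs. Let $X_i$ have last row $x_i^\top$ and zeros elsewhere. Let the first $r$ coordinates of $\eta_i$ form a vector $U_i$ that is uniform on the sphere of radius $\sqrt r$. Let its other coordinates be standard normal. All these variables are independent.

For $f:[0,1]^d\to\mathbb R^r$, let $A(z)$ be the identity matrix with $f(z)^\top$ placed in the first $r$ positions of its last row. Then $X_i^\top\Omega(Z_i)X_i=x_ix_i^\top$, so (A1)–(A3) hold if $f$ has $C^\nu$ norm at most one. The response contains $U_i$, some independent noise, and
$$
Y_{il}=x_i^\top\beta+f(Z_i)^\top U_i+\sqrt\lambda\,\eta_{il}.\tag{C.9}
$$
For $f=0$ and $\lambda>0$, the Kullback–Leibler divergence between the samples under $\beta$ and under $0$ is $n|\beta|^2/(2\lambda)$.

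**Step 2: interpolating one observation.** Put $h=n^{-1/d}$ and $u_j=Z_j/h$. In Fact 3 take $\nu'=\nu$ if $\nu<1$, and $\nu'=\lceil\nu\rceil+1/2$ otherwise. For each $i$ we construct $\psi_i:\mathbb R^d\to\mathbb R^r$, depending only on $(Z_j,U_j)_{j\le n}$, such that
$$
\psi_i(u_j)^\top U_j=1\{i=j\},\qquad E\|\psi_i\|_{\mathbb H}^{2\theta}\le C,\tag{C.10}
$$
where $C$ may depend on $\theta$.

Fix a smooth function $\chi$ supported in the open unit ball with $\chi(0)=1$. Call $j\ne i$ a neighbour if $\varrho_j=|u_j-u_i|<1$. For a neighbour, put
$$
\chi_j(u)=\begin{cases}\varrho_j^{\nu}\,\chi\{(u-u_i)/\varrho_j\},&\nu<1,\\[2pt] \chi(u-u_i)\,(u-u_j)^\top(u_i-u_j)/\varrho_j,&\nu\ge1.\end{cases}
$$
Then $\chi_j(u_j)=0$, $\chi_j(u_i)=\varrho_j^{\bar\nu}$ and $\|\chi_j\|_{\mathbb H}\le C$. In the first case, the norm bound follows by scaling.

Start from $F(u)=\chi(u-u_i)I_r$ and go through the neighbours in order of their indices. At neighbour $j$, choose a rank-one orthogonal projection $\Pi_j$ whose range contains $F(u_j)U_j$. Replace $F(u)$ by
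$$
\{I-\Pi_j+\chi_j(u)\Pi_j\}F(u).
$$
This step makes $F(u_j)U_j=0$ and preserves the zeros already obtained. It multiplies $\det F(u_i)$ by $\varrho_j^{\bar\nu}$, and it multiplies $\|F\|_{\mathbb H}$ by at most $C$.

The final $F$ does not depend on $U_i$, and $F(u_j)U_j=0$ for all $j\ne i$. Set
$$
\psi_i(u)=F(u)^\top F(u_i)U_i\big/|F(u_i)U_i|^2 .
$$
The identities in (C.10) hold. Integrating over $U_i$ and using Lemma 1,
$$
E_{U_i}\|\psi_i\|^2_{\mathbb H}\le C\prod_{j\text{ neighbour}}\big(C\varrho_j^{-2\bar\nu/r}\big).
$$
Given $Z_i$, the other $Z_j$ are independent. By Jensen's inequality,
$$
E\|\psi_i\|_{\mathbb H}^{2\theta}\le C\Big(1+Ch^d\int_{|u|<1}|u|^{-2\theta\bar\nu/r}\,du\Big)^{n}\le C .
$$
The integral is finite because $2\theta\bar\nu<rd$, and $nh^d=1$.

**Step 3: a prior that absorbs the signal.** Take
$$
f=f_\xi=c_1h^\nu\sum_\iota\xi_\iota\varphi_\iota(\cdot/h),
$$
where the $\xi_\iota$ are independent with the density $p_0$ of Lemma 2. For small $c_1$, Fact 3 shows that $f_\xi$ has $C^\nu$ norm at most one. Let $\bar P_\beta$ be the resulting mixture law of the sample.

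Let $a^{(i)}$ be the coefficient sequence of $\psi_i$, and put $w=(c_1h^\nu)^{-1}\sum_i(x_i^\top\beta)a^{(i)}$. By (C.10), equation (C.9) becomes
$$
Y_{il}=f_{\xi+w}(Z_i)^\top U_i+\sqrt\lambda\,\eta_{il}.
$$
Thus $\beta$ affects the data only through the shifted sequence $\xi+w$.

Condition on $(Z_j,U_j)_{j\le n}$ and let $|\beta|\le\delta$. Each $w_\iota$ is a linear combination of independent signs, so $Ew_\iota^2\le v_\iota$ and $Ew_\iota^4\le3v_\iota^2$, where
$$
v_\iota=\delta^2(c_1h^\nu)^{-2}\sum_i(a^{(i)}_\iota)^2 .
$$
Define a law $Q$ by replacing $\xi+w$ with independent variables having the densities $\tilde p_{v_\iota}$. Since $\sum v_\iota<\infty$, all but finitely many of these variables lie in $[-1,1]$, so $Q$ is well defined. It does not depend on $\beta$. By data processing, Lemma 2 and Fact 3, the conditional divergence of $\bar P_\beta$ from $Q$ is at most
$$
\mathcal K=C\delta^2h^{-2\nu}\sum_i\|\psi_i\|_{\mathbb H}^2\qquad\text{for all }|\beta|\le\delta .\tag{C.11}
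$$

**Step 4: conclusion.** For (i), choose $\beta$ supported on $\mathcal M$ with $|\mathbf C\beta|=\delta_n$ and $|\beta|\le C\delta_n$. Then $\mathcal S$ is empty, so (A5) holds. If $\sqrt{\lambda/n}$ is the larger of the two terms in the theorem, the divergence in Step 1 tends to zero. Otherwise, (C.10) gives
$$
\sum_i\|\psi_i\|_{\mathbb H}^2\le\Big(\sum_i\|\psi_i\|_{\mathbb H}^{2\theta}\Big)^{1/\theta}=O_P(n^{1/\theta}),
$$
so $\mathcal K=o_P(1)$. Pinsker's inequality and the triangle inequality bound the total variation distance between $\bar P_\beta$ and $\bar P_0$ by $E\min(1,\sqrt{2\mathcal K})$, which tends to zero. In either case the average power is at most $\alpha+o(1)$.

For (ii), take $\theta=1$. Use Step 1 if $\lambda\ge h^{2\nu}$, and the expectation of (C.11) otherwise. All the sample laws with $|\beta|\le\delta$ then have divergence at most $Cn\delta^2/\tau$ from one common law. Since $s\le\sqrt p$, the sparse Varshamov–Gilbert bound provides $\exp(cs\log p)$ vectors of norm $\delta$, each with $\lfloor s/2\rfloor$ nonzero entries, at mutual distance at least $c\delta$. Take $\delta^2=c'\tau s\log p/n$ with $c'$ small and apply Fano's inequality. ∎

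### C.5 Proof of Theorem 4

Sufficiency is Theorem 2(ii). For necessity, pass to a subsequence on which $\lambda n^{2\nu/d}$ is bounded. Use the submodel (C.9) with $r$ replaced by one, so that $U_i=\pm1$. In this submodel $V_0=I$ for every $f$.

Divide the cube into $\lceil n^{1/d}\rceil^d$ equal cells. In each cell place a rescaled copy of a fixed smooth bump that is supported inside the cell and equals one on the concentric cube of half the side. Let $f$ be $c_2\sqrt\lambda$ times the sum of these bumps with independent uniform signs. For a small constant $c_2>0$, depending on the bound for $\lambda n^{2\nu/d}$, the $C^\nu$ norm of $f$ is at most one.

Call an observation isolated if it is alone in its cell and lies in the central cube. The fraction of isolated observations tends in probability to $\pi_0=2^{-d}e^{-1}$. Indeed, its mean converges to $\pi_0$, and moving one point changes it by $O(1/n)$. Reveal the signs of all cells that contain no isolated observation. This can only increase the best attainable power.

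Let $\beta=\delta\sqrt{\lambda/n}\,v$, where $v$ is a unit vector in the row space of $\mathbf C$, so that $\Delta_P=\delta^2$. Subtract the known terms from $Y_{il}$ and divide by $\sqrt\lambda$. Given the $Z_i$, we obtain independent regression observations with mean $\delta x_i^\top v/\sqrt n$. The noise is $N(0,1)$ for nonisolated observations and $\frac12N(c_2,1)+\frac12N(-c_2,1)$ for isolated ones.

The location score of this mixture is a conditional expectation of the Gaussian score, and the latter is not determined by the observation. Its Fisher information $I_2$ is therefore strictly less than one. The experiment is locally asymptotically normal with information $I_*=1-\pi_0(1-I_2)<1$. By the Neyman–Pearson lemma (van der Vaart, 1998, Chapter 15), the power averaged over the signs is at most $\Phi(\delta\sqrt{I_*}-z_{1-\alpha})+o(1)$.

The oracle power is at least $\Phi\{\delta-(\chi^2_{k,1-\alpha})^{1/2}\}$. For a sufficiently large fixed $\delta$, this is strictly larger. ∎

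### C.6 Proof of Proposition 2

Reject if the Wald test of Theorem 2 rejects. Reject also if there is no $\tilde A$ satisfying (A1) such that $\tilde v(Z_i)^\top Y_i=0$ for all $i$, where $\tilde v^\top$ is the second row of $\tilde A^{-1}$. The second rule never rejects under $H_0$.

Put $h=(\log n)^2/n$. The Wald test detects $|\beta_0|\ge h^\nu$, so assume $|\beta_0|<h^\nu$ and suppose that such a $\tilde v$ exists. Write $A^\top\tilde v=(f_1,f_2)^\top$ and $A(Z_i)^{-1}X_i=(\xi_{i1},\xi_{i2})^\top$. The functions $f_1$ and $f_2$ have bounded $C^\nu$ norm, $f_1^2+f_2^2\ge c$, and
$$
f_1(Z_i)(\eta_{i1}+\beta_0\xi_{i1})=-\beta_0f_2(Z_i)\xi_{i2}.\tag{C.12}
$$

With probability tending to one, every interval of length $h$ contains a $Z_i$ with $|\eta_{i1}|\ge1/2$. At such points $|f_1|\le Ch^\nu$. Near any $z$, choose $\kappa+1$ of them within distance $Ch$ and at least $h$ apart. The Taylor polynomial of $f_1$ at $z$ is $O(h^\nu)$ at these points. Lagrange interpolation then gives $|f_1^{(j)}(z)|\le Ch^{\nu-j}$ for $j\le\kappa$. Together with the Hölder condition, this yields
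$$
\sup|f_1|\le Ch^\nu,\qquad |f_1(z)-f_1(z')|\le Ch^\nu(|z-z'|/h)^{\bar\nu}.\tag{C.13}
$$
In particular $|f_2|\ge c$, and $f_2$ has constant sign.

Say that observation $i$ has type $+$ or $-$ if $c\le|\eta_{i1}|\le C$, $|\xi_{i2}|\ge c$, and $\eta_{i1}\xi_{i2}$ has that sign. By (A3), $P(|\xi_{i2}|\ge c)\ge c$. By (A2), each type has conditional probability at least $c$ given any covariates with $|\xi_{i2}|\ge c$.

Divide $[0,1]$ into $\lfloor n^2/\log n\rfloor$ equal intervals, and count the pairs of opposite types lying in the same interval. By the Cauchy–Schwarz inequality, this count has mean at least $c\log n$. Its variance is $O(\log n)$ because the density of $Z$ is bounded. So such a pair $(i,j)$ exists with probability tending to one, and $|Z_i-Z_j|\le Ch/n$.

By (C.12), $f_1(Z_i)$ and $f_1(Z_j)$ have opposite signs and magnitude at least $c|\beta_0|$. Now (C.13) gives
$$
|\beta_0|\le Ch^\nu n^{-\bar\nu}=Cn^{-\nu-\bar\nu}(\log n)^{2\nu}.
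$$
Under the stated alternatives this is false for large $n$. Hence no such $\tilde v$ exists, and the test rejects with probability tending to one. ∎
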